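\documentclass[11pt,a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sW}{\mathsf{W}}
\newcommand{\Cyc}{\mathsf{Cyc}}
\newcommand{\CG}{\mathsf{CG}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Cycle Consistent Monge Maps Across Different Dimensions:\\ The Sharp Sobolev Threshold}
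\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bidirectional Gromov-Monge distances and cycle GANs match two distributions by measure preserving maps that should invert one another. We determine how regular such maps can be when the distributions have dimensions $d>k$. An exactly cycle consistent pair whose dimension-reducing map lies in the Sobolev space $W^{1,s}$ exists if and only if $s<k$. Below this threshold the map can also be taken continuous, and such pairs approximate every coupling. Above it, a bound $L$ on the $L^s$ norm of the derivative leaves an optimal cycle loss of $L^{-ks/(s-k)+o(1)}$. For $L$-Lipschitz maps the optimal loss has exact order $L^{-k}$, and so does the full cycle GAN objective with the Jensen-Shannon divergence. No regularity is assumed of the backward map, and the exponents do not depend on $d$. The threshold comes from a sharp Gaussian waist inequality for typical fibers, together with a multiscale construction that hides the extra coordinates while preserving the measure exactly.
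\end{abstract}

\section{Introduction}

Unsupervised translation asks for a consistent correspondence between distributions $P$ and $Q$ on different spaces. \citet{ZMGS} formalize it through two maps $f$ and $g$, with $f_\sharp P=Q$ and $g_\sharp Q=P$, that are encouraged to be mutually inverse. This gives their bidirectional Gromov-Monge (BGM) distance. Penalizing the two constraints gives their unbalanced divergence, which they connect to the cycle generative adversarial network (GAN) of \citet{Zhu}.

A basic question is whether these requirements are compatible when $P$ and $Q$ have different dimensions. The discussion of existence in \citet[Remark 1]{ZMGS} is aimed at equal dimensions. Across dimensions, the classical answers point in opposite directions. Atomless standard probability spaces are all isomorphic, so measurable solutions exist, while invariance of dimension rules out solutions with both maps continuous. In practice, cycle GANs hide the surplus information in a faint high-frequency signal \citep{Chu}. The usual way to control a generator is through its derivative. We therefore ask which bounds on the derivative rule out cycle consistency, and by how much.

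Let $d>k$ be the dimensions of $P$ and $Q$. Our results are the following.
\begin{itemize}
\item Section \ref{sec:exact} shows that exactly cycle consistent pairs with $f\in W^{1,s}$ exist if and only if $s<k$. This is a sharp invariance of dimension theorem for isomorphisms of measure spaces.
\item The obstruction is an inequality for typical fibers of maps on Gaussian space (Section \ref{sec:waist}). Orthogonal projections attain equality.
\item Section \ref{sec:rates} finds the optimal cycle loss above the threshold. In particular, the optimal value of the cycle GAN objective with an $L$-Lipschitz forward map has order $L^{-k}$.
\end{itemize}

\section{Background and Preliminaries}

\subsection{Notations}

Throughout, $1\le k<d$. Unless Gaussian measures are specified, $\cX=[0,1]^d$, $\cY=[0,1]^k$, and $P,Q$ have smooth positive densities on these closed cubes. We write $\gamma_d$ for the standard Gaussian measure, $\Pi(P,Q)$ for the set of couplings, and $\sW_1$ for the 1-Wasserstein distance. The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $\|Df\|_s$ is the $L^s(P)$ norm of $\|Df\|$. Sobolev exponents satisfy $s\geq1$, and all maps are Borel. Constants in $\lesssim$ and $\asymp$ never depend on $f$, $g$ or $L$.

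\subsection{Monge Pairs and Cycle Loss}

\begin{definition}[Monge pairs]
Maps $f:\cX\to\cY$ and $g:\cY\to\cX$ form a Monge pair if $f_\sharp P=Q$ and $g_\sharp Q=P$. The cycle loss of any two maps is
\[
\Cyc(f,g):=\int\|g(f(x))-x\|\dd P(x)+\int\|f(g(y))-y\|\dd Q(y).
\]
A Monge pair is exact if $\Cyc(f,g)=0$.
\end{definition}

The BGM distance minimizes $\Delta_p(f,g)$ over Monge pairs. Here $\Delta_p$ is the sum of the $L^p$ norms of $\|x-x'\|-\|y-y'\|$ under $\pi_f\otimes\pi_f$, $\pi_g\otimes\pi_g$ and $\pi_f\otimes\pi_g$, where $\pi_f=(\mathrm{id},f)_\sharp P$ and $\pi_g=(g,\mathrm{id})_\sharp Q$. The Gromov-Wasserstein distance $\mathsf{GW}_p$ \citep{Memoli} minimizes the same norm under $\pi\otimes\pi$ over $\pi\in\Pi(P,Q)$.

The next notion removes the backward map from the problem.

\begin{definition}[Twin]
Let $X\sim P$ and $Y=f(X)$. A twin $X'$ of $X$ is a conditionally independent copy of $X$ given $Y$.
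\end{definition}

For every $g$ we have
\begin{equation}\label{eq:twin}
\EE\|X-X'\|\le2\,\EE\|g(Y)-X\|,\qquad \EE\|X-X'\|^2\le 2\,\EE\|g(Y)-X\|^2,
\end{equation}
and the second bound is an equality for $g(Y)=\EE[X|Y]$.

\section{Exact Cycle Consistency Across Dimensions}\label{sec:exact}

\subsection{The Sobolev Threshold}

\begin{theorem}[Sharp invariance of dimension]\label{thm:main}\leavevmode
\begin{enumerate}
\item No exact Monge pair has $f\in W^{1,k}$.
\item If $k\geq2$, there is an exact Monge pair in which $f$ is continuous and belongs to $W^{1,s}$ for all $s<k$. The couplings $\pi_f$ of such pairs are weakly dense in $\Pi(P,Q)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:main}. Part 2 is the harder one. We perturb the coordinate projection until, over most points of $\cY$, one row of $Df$ nearly vanishes on most of the fiber. The corresponding coordinate of $\cY$ can then store the position within the fiber at almost no cost in energy. It is essential that the \emph{same} row vanishes across the fiber. Each round of the construction fails to achieve this on a set of measure $O(\eta^k)$ and multiplies derivatives by $O(1/\eta)$. The rounds are therefore summable when $s<k$.

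For an exact pair $\pi_f=\pi_g$, so the three terms of $\Delta_p$ agree. They are weakly continuous in the coupling, which gives the following.

\begin{corollary}[BGM across dimensions]
Let $k\ge2$ and $1\le p<\infty$. The infimum of $\Delta_p(f,g)$ over exact Monge pairs with $f\in C^0\cap W^{1,s}$ is $3\,\mathsf{GW}_p(P,Q)$ if $s<k$, and $\infty$ if $s\ge k$.
\end{corollary}

\begin{remark}[Gradient penalties]
For $k\ge3$, exact pairs exist with finite Dirichlet energy $\int\|Df\|^2\dd P$. For $k\le 2$ they do not.
\end{remark}

\subsection{A Waist Inequality for Typical Fibers}\label{sec:waist}

Topology guarantees that a continuous map to a lower dimension has one large fiber. A single fiber has probability zero and does not affect the cycle loss. The next inequality concerns the fiber through a random point, with its conditional measure.

\begin{theorem}[Typical fibers]\label{thm:gauss}
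Let $X\sim\gamma_d$ and $f\in W^{1,k}_{\mathrm{loc}}(\RR^d;\RR^k)$. Suppose that $Y=f(X)$ has a bounded density $q$, and let $X'$ be a twin of $X$. For every Borel $\psi\ge0$,
\[
\EE\left[\|Df(X)\|^k\,q(Y)\,\psi\Big(\frac{X+X'}{\sqrt2},\frac{\|X-X'\|}{\sqrt2}\Big)\right]\ge(4\pi)^{-k/2}\,\EE\big[\psi(U,\|V\|)\big],
\]
where $U\sim\gamma_d$ and $V\sim\gamma_{d-k}$ are independent. Equality holds for all $\psi$ when $f$ is an orthogonal projection.
\end{theorem}

See Appendix \ref{app:gauss} for the proof.

\subsection{Relation to Past Works}

\paragraph{Gromov-Monge distances.} \citet{MN} show that the Gromov-Monge and Gromov-Wasserstein distances agree for atomless spaces, and \citet{HGL} study a bidirectional formulation close to BGM. These comparisons concern maps with no prescribed regularity.

\paragraph{Waists and dimension reduction.} The waist inequality of \citet{Gromov03} produces one large fiber, and \citet{AG} show that most fibers can nevertheless be small. The closest work in machine learning is \citet{Lui}, who use the waist inequality to bound the precision of Lipschitz dimension reduction. Their average-case bounds require $k=1$ or a special network architecture. Theorem \ref{thm:gauss} shows that a bounded density of $f_\sharp P$ gives an average-case bound for every $k$. Its proof starts from the classical combination of the Borsuk-Ulam theorem and integral geometry. \citet{KS} show that topological obstructions to autoencoding can be confined to sets of small measure when the latent dimension is at least that of the data. For the sharp H\"older regularity of dimension-raising surjections, see \citet{BP}.

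\paragraph{Constructions.} Our basic perturbation is a measure preserving form of quantization index modulation \citep{CW}. The first stage of Lemma \ref{lem:resolve} is a staircase laminate. Such laminates were used by \citet{FMO} to build Sobolev homeomorphisms with derivatives of low rank, following \citet{Hencl}. Those results control the derivative at each point. Here distant points of one fiber must also be coordinated, under an exact constraint on $f_\sharp P$.

\section{Approximate Cycle Consistency: Optimal Rates}\label{sec:rates}

\subsection{Monge Pairs}

Let $\sM_s(L)$ be the infimum of $\Cyc(f,g)$ over Monge pairs with $f\in W^{1,s}$ and $\|Df\|_s\le L$. By Theorem \ref{thm:main}, it vanishes for large $L$ when $s<k$.

\begin{theorem}[Optimal cycle loss]\label{thm:rates}
As $L\to\infty$, we have $\sM_\infty(L)\asymp L^{-k}$, and for $k<s<\infty$,
\[
L^{-\frac{ks}{s-k}}\lesssim\sM_s(L)\le L^{-\frac{ks}{s-k}+o(1)}.
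\]
\end{theorem}

For Gaussian measures the bounds are explicit in all dimensions.

\begin{corollary}[Gaussian case]\label{cor:gauss}
For every $L\ge1$,
\[
\Big(\frac1{\sqrt2\,L}\Big)^k\le\inf_{f,g}\frac{\EE\|g(f(X))-X\|^2}{d-k}\le\Big(\frac2L-\frac1{L^2}\Big)^k,
\]
where $X\sim\gamma_d$, $f$ is $L$-Lipschitz with $f_\sharp\gamma_d=\gamma_k$, and $g$ is arbitrary.
\end{corollary}

Both statements are proved in Appendix \ref{app:rates}.

\begin{remark}[Steganography]
The maps that give the upper bound are uniformly as close to a projection as we wish. Thus, for any fixed $L>1$, an arbitrarily small perturbation reduces the reconstruction error by a factor exponential in $k$, without changing the output distribution.
\end{remark}

\subsection{The Cycle GAN Objective}

We now replace the Monge constraints by divergences, as in \citet[Section 3]{ZMGS}. For fixed $\lambda_x,\lambda_y>0$, set
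\[
\CG_L(P\|Q):=\inf_{f,g}\ \Cyc(f,g)+\lambda_x\sD_\cX(g_\sharp Q\|P)+\lambda_y\sD_\cY(f_\sharp P\|Q),
\]
where $f:\cX\to\cY$ is $L$-Lipschitz and $g:\cY\to\cX$ is arbitrary. Call $\sD_\cY$ \emph{strong} if $\sD_\cY(\mu\|Q)\gtrsim(\mu-2Q)_+(\cY)$ for all probability measures $\mu$. Every $\phi$-divergence with $\phi\geq0$ convex, $\phi(1)=0$ and $\phi(2)>0$ is strong, because $\phi(u)\ge\phi(2)(u-1)$ for $u\geq2$. Examples are the Jensen-Shannon, Kullback-Leibler, total variation and $\chi^2$ divergences.

\begin{theorem}[Value of cycle GAN]\label{thm:gan}
For any $\sD_\cX$ and all large $L$, the following hold.
\begin{enumerate}
\item If $\sD_\cY$ is strong, then $\CG_L(P\|Q)\asymp L^{-k}$.
\item If $\sD_\cY=\sW_1$, then $L^{-k^2}\lesssim\CG_L(P\|Q)\lesssim L^{-k}$. Moreover, $\CG_L(P\|Q)>0$ for every weakly continuous divergence $\sD_\cY$, including the maximum mean discrepancy of a continuous characteristic kernel.
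\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:gan}. Since $g$ is unrestricted, the lower bounds apply to every architecture for the backward generator.

\section{Conclusion}

Measure preservation and cycle consistency are compatible across dimensions precisely below the Sobolev exponent $k$. Above that exponent we obtained the optimal power of the loss, and its exact order for Lipschitz maps. Several finer questions are not settled here. They include the $o(1)$ in Theorem \ref{thm:rates}, the best base of the exponential in Corollary \ref{cor:gauss}, and the exponent for Wasserstein discriminators, which lies between $k$ and $k^2$.

\appendix
\section{Proofs}

The Knothe-Rosenblatt maps from $P$ and $Q$ to the uniform measures are smooth diffeomorphisms of the closed cubes. They change distances and Sobolev norms by bounded factors. We may therefore assume that $P$ and $Q$ are uniform, except in the Gaussian statements.

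\subsection{Proof of Theorem \ref{thm:gauss}}\label{app:gauss}

Let $\varphi_t$ be the density of $N(0,t^2I_k)$. Let $\omega$ be uniform on the sphere $S^{d-1}$, and let $A$ be an independent $k\times d$ standard Gaussian matrix. The density of $(\omega_1,\dots,\omega_k)$ at $0$ is $p_0=\pi^{-k/2}\Gamma(\frac d2)/\Gamma(\frac{d-k}2)$.

\underline{Step 1 -- Odd maps:} We claim that every smooth odd $h:S^{d-1}\to\RR^k$ satisfies
\begin{equation}\label{eq:odd}
\EE\big[(\|Dh(\omega)\|+t\|A\|)^k\varphi_t(h(\omega))\big]\ge p_0,\qquad t>0.
\end{equation}
Let $\Sigma$ be an independent, uniformly random great $k$-sphere. By the Borsuk-Ulam theorem, $h+tA$ has at least two zeros on $\Sigma$. Given $\Sigma$, this is a smooth Gaussian field with nondegenerate values. By the Kac-Rice formula \citep[Theorem 6.2 and Proposition 6.5]{AW}, its mean number of zeros is the integral over $\Sigma$ of its density at $0$ times the conditional mean of its absolute Jacobian determinant. The conditioning has no effect, because $A|_{\omega^\perp}$ is independent of $A\omega$.

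Write $\mathrm{Jac}$ for the product of the $k$ singular values. The mean absolute determinant of a linear map on a random $k$-plane is a fixed multiple of its $\mathrm{Jac}$. Averaging over $\Sigma$ therefore gives
\[
2\le c_{d,k}\,\EE\big[\mathrm{Jac}\big(Dh(\omega)+tA|_{\omega^\perp}\big)\varphi_t(h(\omega))\big].
\]
If $h$ is a coordinate projection there are almost surely exactly two zeros, so equality holds. Letting $t\to0$ in this case gives $c_{d,k}=2/p_0$. Since $\mathrm{Jac}\le\|\cdot\|^k$, \eqref{eq:odd} follows.

\underline{Step 2 -- Gaussian pairs:} Let $U\sim\gamma_d$ and $R\omega\sim\gamma_d$ be independent, with $R>0$. Then $X_\pm=(U\pm R\omega)/\sqrt2$ are independent standard Gaussians. Take $0\le\psi\in C_c(\RR^d\times(0,\infty))$ and suppose first that $f$ is smooth. Given $(U,R)$, apply \eqref{eq:odd} to $h(\omega)=f(X_+)-f(X_-)$. Multiplying by $(\sqrt2R)^{-k}\psi(U,R)$ and integrating yields
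\begin{multline*}
\EE\left[\Big(\frac{\|Df(X_+)\|+\|Df(X_-)\|}{2}+\frac{t\|A\|}{\sqrt2R}\Big)^k\varphi_t\big(f(X_+)-f(X_-)\big)\psi(U,R)\right]\\
\ge p_0\,\EE\big[(\sqrt2R)^{-k}\psi(U,R)\big]=(4\pi)^{-k/2}\,\EE\big[\psi(U,\|V\|)\big].
\end{multline*}
For fixed $t$, this extends to $f\in W^{1,k}_{\mathrm{loc}}$ by mollification.

\underline{Step 3 -- The limit $t\to0$:} We have $\EE\varphi_t(f(X_+)-f(X_-))\le\|q\|_\infty$. The bound $(a+b)^k\le(1+\epsilon)a^k+C_\epsilon b^k$ thus shows that the term $t\|A\|$ can be dropped in the limit. By convexity and symmetry, the remaining weight may be replaced by $\|Df(X_+)\|^k$. It now suffices to show that for $W\in L^1(\gamma_d)$ and $\xi\in C_c(\RR^{2d})$,
\[
\EE\big[W(X_+)\xi(X_+,X_-)\varphi_t(f(X_+)-f(X_-))\big]\to\EE\big[W(X)\xi(X,X')q(Y)\big].
\]
Both sides are bounded by $\|W\|_1\|\xi\|_\infty\|q\|_\infty$, so we may take $\xi=\xi_1\otimes\xi_2$. Integrating out $X_-$ then gives $(\varphi_t*u)(f(X_+))$, where $u(y)=q(y)\EE[\xi_2(X)|Y=y]$. As $\varphi_t*u\to u$ boundedly and almost everywhere, the limit follows.

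This proves the inequality for continuous compactly supported $\psi$, and hence for Borel $\psi\geq0$. For a projection, $\EE q(Y)=(4\pi)^{-k/2}$, and weighting by $q(Y)$ turns the law of $\sqrt2Y$ into $\gamma_k$. This gives equality.\qed

\subsection{Tools for the Upper Bounds}

We treat the uniform and Gaussian cases together. Write $\cX=\cY\times\cZ$, with open cubes or whole spaces, and let $q$ be the density of $Q$. Call $f$ \emph{admissible} if $f_\sharp P=Q$ and $\Phi_f(u,z):=(f(u,z),z)$ is a smooth diffeomorphism of $\cX$ that is the identity outside a compact set. The projection is admissible.

We describe perturbations of an admissible $f$ probabilistically. Start with $X\sim P$, $Y=f(X)$ and the matrix $G=Df(X)$, whose rows are $G_1,\dots,G_k$. A \emph{move in direction $l$} draws a finite-valued signal $T$, whose law may depend on $X$ and on the earlier signals. A quantity is \emph{visible} if it is a function of $Y$ and the signals drawn so far. The likelihood ratio
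\[
r(t)=\frac{\PP(T=t\mid X,\text{ earlier signals})}{\PP(T=t\mid Y,\text{ earlier signals})}
\]
must be bounded above and below by positive constants. The move divides $G_l$ by $r(T)$. A \emph{scheme} is a finite sequence of moves. After a scheme, the twin $X'$ is a conditionally independent copy of $X$ given $Y$ and all signals, and $G'$ is the matrix computed from $X'$ and the same signals.

We may record each signal as a point of $\TT=\RR/\ZZ$. To do so, divide $\TT$ into arcs whose lengths are the denominators above, and choose a uniform point in the arc of the signal. The recorded signals $\mathbf T=(T_1,\dots,T_J)$ are then uniform on $\TT^J$ and independent of $Y$.

\begin{lemma}[Realization of schemes]\label{lem:realize}
For every scheme there are admissible maps $f_i\to f$ uniformly, and maps $\theta_i:\cY\to\TT^J$, such that
\[
\big(X,X_i',f_i(X),\theta_i(f_i(X)),Df_i(X),Df_i(X_i')\big)\to(X,X',Y,\mathbf T,G,G')
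\]
in distribution, where $X'_i$ is the twin for $f_i$. Up to a uniform $o(1)$, $Df_i$ is obtained from $Df$ by multiplying each row $l$ by a positive factor that is at most $\prod1/\inf r$, the product being over the moves in direction $l$.
\end{lemma}

\begin{proof}
Use $(y,z)=\Phi_f(x)$ as coordinates. Let $\rho_j(y,z,t_1,\dots,t_j)$ be the joint density after $j$ moves, and let $l_j$ be the direction of move $j$. Then $\rho_0$ is smooth and positive, and $r_j=\rho_j/\rho_{j-1}$. The difference $w_j=\rho_j-\rho_{j-1}$ satisfies
\begin{equation}\label{eq:linear}
\int w_j\dd t_j=0,\qquad\int w_j\dd z=0.
\end{equation}

\underline{Step 1 -- Smoothing:} Multiply all $w_j$ by the indicator of a compact box $K_\cY\times K_\cZ$. Restore \eqref{eq:linear} by subtracting the new $z$-integral times a fixed smooth compactly supported density on $\cZ$. If $K_\cZ$ is chosen large after $K_\cY$, this correction is uniformly small relative to $\rho_0$. Next convolve all $w_j$ with one narrow product mollifier, which preserves \eqref{eq:linear}. The new densities $\rho_0+w_1+\dots+w_j$ are close in $L^1$ to the old ones. Their successive ratios lie in $[\inf r_j-o(1),\sup r_j+o(1)]$, since $\rho_0$ is continuous and a ratio of averages lies between the extreme ratios. The variables $(Y,Z,Z',\mathbf T)$ have density $\rho_J(y,z,t)\rho_J(y,z',t)/q(y)$, so the limit law in the lemma changes arbitrarily little. We may thus assume that all $w_j$ are smooth and compactly supported.

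\underline{Step 2 -- Fast oscillations:} Choose $1\gg\delta_1\gg\dots\gg\delta_J>0$ successively. Constants in $O(\delta_j)$ may depend on the earlier scales. Put $\theta(y)=(y_{l_j}/\delta_j)_{j\le J}$ modulo $1$, and $H_j=\int_0^{t_j}w_j$, which is periodic by \eqref{eq:linear}. Define $\hat\rho_0=\rho_0$ and
\[
\hat\rho_j(y,z)=\hat\rho_{j-1}(y,z)+\frac{\partial}{\partial y_{l_j}}\big[\delta_jH_j(y,z,\theta(y))\big].
\]
Then $\hat\rho_j=\rho_j(y,z,\theta(y))+o(1)$ uniformly, and $\hat\rho_j=\rho_0$ off a fixed compact set. In particular $\hat\rho_j>0$. By \eqref{eq:linear}, $\int\hat\rho_j\dd z=q$ exactly.

Let $\Psi_j$ be the increasing rearrangement from $\hat\rho_{j-1}$ to $\hat\rho_j$ along lines in direction $l=l_j$. It sends $(y,z)$ to $(\tilde y,z)$, where only coordinate $l$ changes and
\[
\int_{\tilde y_l}^{y_l}\hat\rho_{j-1}=\delta_jH_j(\tilde y,z,\theta(\tilde y)).
\]
Hence $\Psi_j$ is a compactly supported diffeomorphism that moves points by $O(\delta_j)$. Differentiating this equation gives $\partial\tilde y_l/\partial y_l=1/r_j(\tilde y,z,\theta(\tilde y))+o(1)$, and shows that all other partial derivatives of $\tilde y_l$ are $O(\delta_j)$.

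Define an admissible $\tilde f$ by $\Phi_{\tilde f}=\Psi_J\circ\dots\circ\Psi_1\circ\Phi_f$. Later maps change earlier phases by $o(1)$. So the point with new coordinates $(y,z)$ is $\Phi_f^{-1}(y,z)+o(1)$, and $D\tilde f$ there equals $G(y,z,\theta(y))+o(1)$. The conditional density of $z$ given $y$ is $\hat\rho_J/q$. Finally, $(Y,\theta(Y))\to(Y,\mathbf T)$ in distribution by the Riemann-Lebesgue lemma. All claims follow.
\end{proof}

\paragraph{The collapse move.} Let $S$ be an event determined by $X$ and the earlier signals, let $\eta\in(0,1)$, and let $N$ be large. The conditional law of $X$ given the visible data is atomless. Order $\cX$ by interleaving binary digits, after applying the normal distribution function in the Gaussian case. Cut $S$ at its conditional quantiles into parts $S_1,\dots,S_N$ of equal conditional probability. For a dyadic partition into $D$ cubes, at most $D$ parts meet more than one cube. Hence two conditionally independent points of one part are close in probability as $N\to\infty$.

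To \emph{collapse $S$ in direction $l$ with parameter $\eta$}, use a signal that is uniform on $\{1,\dots,N\}$ given the visible data, with
\[
r(t)=\eta+(1-\eta)N\one_{S_t}\ \text{ on }S,\qquad r(t)=1\ \text{ off }S.
\]
Points of $S_T$ are \emph{flattened}: their row $l$ is multiplied by $O(1/N)$. The other points of $S$ are \emph{stretched}: that row is multiplied by $1/\eta$. Each point of $S$ is stretched with probability $\eta(1-1/N)$. For every value of the signal, the stretched points form this same fraction of $S$, and conditional probabilities outside $S$ are unchanged.

\medskip
The next lemma is the core of the construction. Its schemes depend on $N\to\infty$, and we say that a row \emph{vanishes} if it is $O(N^{-1/2})$.

\begin{lemma}[A common vanishing row]\label{lem:resolve}
For every $\sigma\in(0,k)$ there are $\Lambda>1$ and $C$, depending only on $k$ and $\sigma$, with the following property. Let $A$ be an event outside of which a row with visible index vanishes. Suppose that its conditional probability $\alpha$ given the visible data is bounded away from zero. For every $n\geq1$ there are further moves and a random level $\nu\in\{0,\dots,n+1\}$ such that, apart from an exceptional event of probability $O(N^{-1/2})$:
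\begin{enumerate}
\item[(a)] each row is multiplied by at most $\Lambda^\nu$;
\item[(b)] $\PP(\nu>i\mid X,\text{ earlier signals})\le C(\one_A+\alpha)\Lambda^{-\sigma i}$ for $0\le i\le n$;
\item[(c)] for some visible index $\ell$, row $\ell$ vanishes on $\{\nu\le n\}$.
\end{enumerate}
The multipliers are bounded uniformly in $N$, also on the exceptional event.
\end{lemma}

\begin{proof}
Fix a small $\eta$ and put $\Lambda=2/\eta$. We define a procedure $\mathsf R_n$ that acts on an event, called the population, and uses $r=1$ elsewhere. The procedure $\mathsf R_0$ does nothing and assigns level $1$. For $n\ge1$ it has three stages.

\underline{Step 1 -- Staircase:} In one round, collapse with parameter $\eta$ in directions $1,\dots,k$ in turn, treating separately the points with different previous outcomes. Repeat the round on the points stretched in all $k$ directions, up to $n$ rounds. Points stretched throughout all $n$ rounds receive level $n+1$ and leave the population. Every other point has a class $c=(j,I)$, where $j\le n$ is its last round and $I\subsetneq\{1,\dots,k\}$ is the set of directions stretched in that round. Its rows outside $I$ vanish, and its rows in $I$ have been multiplied by $\eta^{-j}$. Set
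\[
p_c:=\eta^{k(j-1)+|I|}.
\]
Each point enters class $c$ with probability at most $p_c$. The conditional proportion of $c$ in the remaining population is at most $2p_c$, and is bounded away from zero.

\underline{Step 2 -- Sorting:} Assign each class with $I\ne\emptyset$ to the smallest direction outside $I$. For $l=1,\dots,k$, make the following move in direction $l$. Let $m_c$ be the current conditional proportions of the classes assigned to $l$, and let $m=\sum_cm_c$. A point in such a class $c$ sends the signal $c$. Every other point of the population sends $c$ with probability $m_c/(1-m)$, and otherwise sends $*$. Signal $c$ then has conditional probability $2m_c$.

Suppose that $m\le1/4$. For points in the assigned classes $r=1/(2m_c)\geq1$. For the other points $r\in[1/2,2]$, and $r\ge1$ when the signal is $*$. Proportions of classes not yet sorted thus change by a factor of at most $2$ per move. So $m_c\le2^kp_c$ throughout, and $m\le1/4$ does hold for small $\eta$.

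As described, $r$ is zero when a point of an assigned class meets a wrong signal. We therefore replace $r$ by $N^{-1/2}+(1-N^{-1/2})r$. Wrong signals now have probability $O(N^{-1/2})$, and they form the exceptional event. A wrong signal multiplies by $N^{1/2}$ a row that Step 1 has just multiplied by $O(1/N)$. All multipliers therefore stay bounded. We disregard wrong signals from now on.

\underline{Step 3 -- Recursion:} Call the list $(c_1,\dots,c_k)$ of sorting signals a cell. Its points belong to the listed classes or to classes with $I=\emptyset$, whose rows all vanish. The cell is \emph{blocked} if the sets $I$ of the listed classes cover $\{1,\dots,k\}$.

In an unblocked cell, an uncovered index gives a row that vanishes on the whole population. Each point there receives its last round as its level. In a blocked cell, let $j$ be the largest round among the listed classes, and call it the height of the cell. All multipliers so far are at most $2\eta^{-j}\le\Lambda^j$. Apply $\mathsf R_{n-j}$ to the population of the cell and add $j$ to the resulting levels. Properties (a) and (c) follow by induction.

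\underline{Step 4 -- Tail of the level:} A given point reaches a given cell with probability at most $C_k\prod_{c_l\ne*}p_{c_l}$. Indeed, its own class, if listed, contributes its factor in Step 1, and each other listed class contributes its factor in Step 2. For a blocked cell the sizes $|I|$ sum to at least $k$. Summing over the rounds of the listed classes, a point reaches a blocked cell of height $j$ with probability at most $C_1\eta^{kj}$, where $C_1\geq1$ depends only on $k$.

Put $\vartheta=(1+4C_1)\eta^k$. By induction on $n$, each point has level above $i$ with probability at most $\vartheta^i$, for $0\le i\le n$. This is trivial for $i=0$. For $i\geq1$ the probability is at most
\[
\eta^{ki}+C_1\sum_{j\ge1}\eta^{kj}\vartheta^{(i-j)_+}\le\vartheta^i.
\]
Since $\sigma<k$, we can choose $\eta$ with $\vartheta\le\Lambda^{-\sigma}$.

\underline{Step 5 -- Localization to $A$:} Take the whole space as the population, but perform Step 1 only on $A$. In Step 2 we now have $m_c\le2^k\alpha p_c$. In Step 3, declare every cell except $(*,\dots,*)$ blocked, and apply the unmodified $\mathsf R_{n-j}$ there. In the remaining cell, the row from the hypothesis vanishes on the whole population. Points outside $A$ have not been expanded there, and receive level $0$. A given point reaches a cell of height $j$ with probability at most $C_k(\one_A+\alpha)\eta^{k(j-1)}$. Its level therefore exceeds $i$ with probability at most
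\[
\one_A\eta^{ki}+C_k(\one_A+\alpha)\sum_{j\ge1}\eta^{k(j-1)}\vartheta^{(i-j)_+}\le C(\one_A+\alpha)\vartheta^i.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

For part 1, let $f\in W^{1,k}$ satisfy $f_\sharp P=Q$. Compose $f$ with the coordinatewise normal distribution function, which is Lipschitz and is bi-Lipschitz on compact sets. Apply Theorem \ref{thm:gauss} with $\psi(u,r)=\one\{\|u\|\le1,\ 1\le r\le2\}$. This gives $c>0$, independent of $f$, such that
\begin{equation}\label{eq:cube}
\EE\big[\|Df(X)\|^k\,\one\{\|X-X'\|\ge c\}\big]\ge c.
\end{equation}
For an exact pair, \eqref{eq:twin} gives $X'=X$ almost surely, a contradiction.

For part 2, we use three functionals of a scheme. With $b=\max(1,\|G_1\|,\dots,\|G_k\|)$, and $b'$ defined likewise from $G'$, set
\[
\sE_s=\EE[b^s],\qquad\sV=\EE\|X-X'\|^2,\qquad\sA_s=\inf_{\ell,\beta}\EE\Big[\big(\beta+\one\{\|G_\ell\|\ge\beta\}\big)\big(b^s+b'^s\big)\Big].
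\]
Here $\ell$ ranges over visible indices and $\beta\in(0,1/2]$. We write $\sE_s(f)$, $\sV(f)$ and $\sA_s(f)$ for the empty scheme. In Lemma \ref{lem:realize}, $\sV(f_i)\to\sV$ and $\sE_s(f_i)\to\sE_s$, locally uniformly in $s$. Also $\limsup_i\sA_s(f_i)\le\sA_s$. To see this, approximate $\ell(Y,\mathbf T)$ in probability by an index that is constant on boxes, and apply the portmanteau theorem.

\underline{Step 1 -- One improvement:} Let $1\le s_0\le s_1<k$. We claim that there is $C(s_1)\geq1$ such that, for every admissible $f$ and $\epsilon>0$, some admissible $\tilde f$ satisfies
\begin{equation}\label{eq:improve}
\begin{gathered}
\|\tilde f-f\|_\infty<\epsilon,\qquad\sA_{s_1}(\tilde f)<\epsilon,\qquad\sV(\tilde f)\le C(s_1)\sA_{s_0}(f)+\epsilon,\\
\sE_s(\tilde f)\le\sE_s(f)+C(s_1)\sA_{s_0}(f)+\epsilon\qquad(1\le s\le s_0).
\end{gathered}
\end{equation}
Choose $\ell,\beta$ nearly optimal for $\sA_{s_0}(f)$, and let $\tau=\beta+\one\{\|G_\ell\|\ge\beta\}$. In this step $b$ and $b'$ keep their values for $f$. For each $l$, collapse $\{\ell=l,\ \|G_l\|<\beta\}$ in direction $l$ with parameter $\beta$. Stretched rows have norm at most $1$, so all rows remain bounded by $b$.

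Let $A$ be the event that the point was not flattened, and $\alpha$ its conditional probability given the visible data. Then $\PP(A|X)\le\tau$ and $\beta/2\le\alpha\le\EE[\tau|Y]$. Two twins outside $A$ lie in the same part, so $\sV\le2d\,\EE\tau+o(1)$ as $N\to\infty$. Further signals can only decrease $\sV$, which is twice a mean conditional variance.

Now apply Lemma \ref{lem:resolve} with $\sigma\in(s_1,k)$. By (a) and (b), for $s\le s_0$ the increase of $\sE_s$ is at most
\[
C\,\EE\big[(\one_A+\alpha)b^s\big]\sum_{i\ge0}\Lambda^{s_1(i+1)-\sigma i}+o(1)\le C(s_1)\,\EE\big[\tau(b^{s_0}+b'^{s_0})\big]+o(1).
\]
By (a), (b) and (c), the resulting scheme satisfies
\[
\limsup_{N\to\infty}\sA_{s_1}\le4C\big(\Lambda^{n+1}\sup b\big)^{s_1}\Lambda^{-\sigma n},
\]
which tends to $0$ as $n\to\infty$. Choose $n$ large, then $N$ large, and apply Lemma \ref{lem:realize}. This proves \eqref{eq:improve}.

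\underline{Step 2 -- Passing to the limit:} Take $1\le s_n\uparrow k$ and let $f_0$ be the projection. Obtain $f_n$ from $f_{n-1}$ by \eqref{eq:improve}, with exponents $s_{n-1},s_n$ and tolerance $\epsilon_n\le2^{-n}/C(s_{n+1})$. Then $f_n$ converges uniformly to a continuous $f$ with $f_\sharp P=Q$. For each $s<k$ the energies $\sE_s(f_n)$ are bounded, because the increments allowed by \eqref{eq:improve} are eventually summable. Weak compactness gives $f\in W^{1,s}$ for $1<s<k$, and hence for $s=1$.

We also have $\sV(f_n)\to0$. The maps $g_n(y)=\EE[X|f_n(X)=y]$ are uniformly continuous, and $g_n(f_n(X))\to X$ in $L^2$. Choose the later tolerances so small that $\|g_n\circ f-g_n\circ f_n\|_\infty\le2^{-n}$ for every $n$. Then $g_n(f(X))\to X$ in $L^2$. Since $f_\sharp P=Q$, the sequence $g_n$ converges in $L^2(Q)$ to some $g$ with $g(f(X))=X$ almost surely. It follows that $g_\sharp Q=P$ and $f(g(Y))=Y$ almost surely. The pair is exact, and $f$ can be taken uniformly as close to the projection as we wish.

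\underline{Step 3 -- Density:} Let $\pi\in\Pi(P,Q)$. Its product with the uniform measure on $\cZ$ belongs to $\Pi(P,P)$. By \citet{BG}, for $d\ge2$ every element of $\Pi(P,P)$ is a weak limit of measures $(\mathrm{id},\Theta)_\sharp P$, with $\Theta$ a smooth volume preserving diffeomorphism of the cube. The exact pairs $(f\circ\Theta,\Theta^{-1}\circ g)$, with $f$ close to the projection, have the required regularity, and their couplings approximate $\pi$.\qed

\subsection{Proofs of Theorem \ref{thm:rates} and Corollary \ref{cor:gauss}}\label{app:rates}

\underline{Step 1 -- Lower bounds:} If $\|Df\|_s\le L$ with $k<s\le\infty$, then \eqref{eq:cube} and H\"older's inequality give $c\le L^k\,\PP(\|X-X'\|\ge c)^{1-k/s}$. Together with \eqref{eq:twin}, this proves the lower bounds in Theorem \ref{thm:rates}. In the Gaussian case, apply Theorem \ref{thm:gauss} with $\psi(u,r)=r^2$ and $q\le(2\pi)^{-k/2}$. We get $\frac12\EE\|X-X'\|^2\ge(d-k)(\sqrt2L)^{-k}$, as required.

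\underline{Step 2 -- The backward map:} For admissible $f$ on the cube and $\epsilon>0$, there is a Monge pair with $\Cyc(f,g)\le\EE\|X-X'\|+\epsilon$. Indeed, partition $\cY$ into small cubes $K$. Since $Q$ is atomless, we can let $g$ push $Q|_K$ to $P|_{f^{-1}(K)}$ for each $K$. Then $g_\sharp Q=P$, and $f(g(Y))$ lies in the same cube as $Y$. The function $u(y,x)=\EE[\|X-x\|\,|\,Y=y]$ is uniformly continuous. Hence $\EE\|X-g(Y)\|=\EE u(Y,g(Y))$ is close to
\[
\EE u\big(f(g(Y)),g(Y)\big)=\EE u(f(X'),X')=\EE\|X-X'\|.
\]

\underline{Step 3 -- Lipschitz maps:} Let $L>1$ and $1/L<\eta<1$. Starting from the projection, collapse the whole space once in each direction with parameter $\eta$. One collapse replaces the conditional law $\kappa$ of $X$ by $\eta\kappa+(1-\eta)\kappa_T$, where $\kappa_t$ is the normalized restriction of $\kappa$ to $S_t$. The average of the $\kappa_t$ is $\kappa$, and points of one part are close. So for $p\in\{1,2\}$, the collapse multiplies $\EE\|X-X'\|^p$ by $2\eta-\eta^2$, up to an additive $o(1)$. Uniform integrability holds here because $X$ and $X'$ both have law $P$.

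By Lemma \ref{lem:realize}, there are admissible $L$-Lipschitz maps for which $\EE\|X-X'\|^p$ is arbitrarily close to $(2\eta-\eta^2)^k$ times its value for the projection. Let $\eta\downarrow1/L$. Taking $p=1$ and using Step 2 gives $\sM_\infty(L)\lesssim L^{-k}$. Taking $p=2$ and using \eqref{eq:twin} gives the upper bound in Corollary \ref{cor:gauss}. For $L=1$ the projection itself suffices.

\underline{Step 4 -- Finite exponents:} Let $0<\sigma<k<s<\infty$. Apply Lemma \ref{lem:resolve} to the projection, with $A$ the whole space. Then, for each $l$, collapse $\{\nu\le n,\ \ell=l\}$ in direction $l$ with parameter $\Lambda^{-\sigma n}$. This only affects vanishing rows. A point is flattened by these last moves except with probability $O(\Lambda^{-\sigma n})$. For large $N$ we thus have
\[
\EE\|X-X'\|\lesssim\Lambda^{-\sigma n},\qquad\sE_s\lesssim\sum_{i=0}^n\Lambda^{s(i+1)-\sigma i}\lesssim\Lambda^{(s-\sigma)n}.
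\]
Apply Lemma \ref{lem:realize} and Step 2, with $n$ as large as the budget $\|Df\|_s\le L$ permits. This gives $\sM_s(L)\lesssim L^{-\sigma s/(s-\sigma)}$, with a constant depending on $\sigma$. Let $\sigma\uparrow k$.\qed

\subsection{Proof of Theorem \ref{thm:gan}}\label{app:gan}

The upper bounds hold because $\CG_L(P\|Q)\le\sM_\infty(L)$. For the lower bounds, fix an $L$-Lipschitz $f$ with $L\geq1$ and any $g$, and put $\mu=f_\sharp P$.

\subsubsection{Strong divergences}

Let $\mu_1=(\mu-2Q)_+$, with total mass $\delta$, and let $\mu_0=\mu-\mu_1$, whose density is at most $2$. Let $\epsilon=P(\|g\circ f-\mathrm{id}\|\ge1/16)$. It suffices to prove that $\epsilon+\delta\gtrsim L^{-k}$.

Let $\Omega\subset\RR^k$ be the set of $y$ such that $\mu_1(B)>\mathrm{vol}(B)$ for some open ball $B$ centered at $y$. The Hardy-Littlewood maximal inequality gives $\mathrm{vol}(\Omega)\lesssim\delta$, so $\mu(\Omega)\lesssim\delta$. For $t\in(0,1)$ define the 1-Lipschitz function $w(y)=\min(1,t+\mathrm{dist}(y,\Omega^c))$. Then
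\begin{equation}\label{eq:balls}
\mu\big(B(y,w(y))\big)\lesssim w(y)^k,\qquad\mu\big(B(y,t)\setminus\Omega\big)\lesssim t^k\qquad(y\in\RR^k).
\end{equation}

Let $u$ be within $1/8$ of the center of $\cX$, and let $\Sigma$ be a $k$-sphere centered at $0$ with radius in $[1/8,1/4]$. By the Borsuk-Ulam theorem, $f(u+v_0)=f(u-v_0)=:y_0$ for some $v_0\in\Sigma$. If $v\in\Sigma$ and $\|v-v_0\|\le w(y_0)/(8L)$, then
\[
\|f(u+v)-f(u-v)\|<w(f(u+v))\le2w(y_0).
\]
Such $v$ fill a fraction $\gtrsim(w(y_0)/L)^k$ of $\Sigma$. Average uniformly over $u$, the radius and the orientation of $\Sigma$. The pair $(u+v,u-v)$ then has a bounded density, so
\[
L^{-k}\lesssim\iint_{\|x-x'\|\ge1/4}\frac{\one\{\|f(x)-f(x')\|<w(f(x))\}}{w(f(x))^k}\dd P(x)\dd P(x').
\]
By \eqref{eq:balls}, the part with $f(x)\in\Omega$ is $\lesssim\delta$. On the rest, $w(f(x))=t$.

Write $P=P_0+P_1$, where $f_\sharp P_0\le\mu_0$, the measure $P_0$ is carried by $\{\|g\circ f-\mathrm{id}\|<1/16\}$, and $P_1$ has mass at most $\epsilon+\delta$. By \eqref{eq:balls}, the terms involving $P_1$ in either variable are $\lesssim\epsilon+\delta$. The term $P_0\otimes P_0$ is at most
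\[
2\int t^{-k}\,\mathrm{vol}\big\{y'\in B(y,t)\cap\cY:\|g(y)-g(y')\|\ge1/8\big\}\dd\mu_0(y).
\]
This tends to $0$ as $t\to0$, because a measurable map is approximately continuous almost everywhere. Part 1 follows.

\subsubsection{Weak divergences}

We need a waist bound for the Hausdorff content $\cH^j_\infty$. It is in the spirit of the overlap theorem of \citet{Gromov10}.

\begin{lemma}[Large face]\label{lem:face}
There is $c_0=c_0(d)>0$ such that, for every continuous $f:\cX\to\RR^k$, every cubical grid in $\RR^k$ has a closed face $F$, of some codimension $i$, with $\cH^{d-i}_\infty(f^{-1}(F))\ge c_0$.
\end{lemma}

\begin{proof}
We may take the grid with vertices $\ZZ^k$. Attach independent uniform points of $\cX$ to the centers of the cells, and interpolate multilinearly to get a random map $\zeta:\RR^k\to\cX$. Its Lipschitz constant is bounded, and each $\zeta(y)$ has density at most $2^{kd}$. The face $F^*$ of the dual grid that crosses $F$ is an $i$-cube. Using a $t$-net of $F^*$, we see that $\zeta(F^*)$ meets a given set of diameter $t$ with probability $\lesssim t^{d-i}$.

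If the lemma fails, each event $\{\zeta(F^*)\cap f^{-1}(F)\ne\emptyset\}$ has probability $\lesssim c_0$. Only finitely many are nonempty, and each shares random points with at most $6^k$ others. For small $c_0$, the Lov\'asz local lemma gives a $\zeta$ that avoids them all.

Define continuous piecewise linear $a,a^*:\RR\to\RR$ as follows, for $n\in\ZZ$. On $[n,n+\frac12]$, $a=n$ and $a^*$ runs from $n-\frac12$ to $n+\frac12$. On $[n+\frac12,n+1]$, $a^*=n+\frac12$ and $a$ runs from $n$ to $n+1$. Apply them coordinatewise. For each $y$ there is then a face $F$ with $a(y)\in F$ and $a^*(y)\in F^*$. The bounded continuous map $y\mapsto y-a(y)+f(\zeta(a^*(y)))$ has a fixed point by Brouwer's theorem. At this point $f(\zeta(a^*(y)))=a(y)$, a contradiction.
\end{proof}

Let $h=c_1L^{1-k}$, with $c_1>0$ small, and suppose that $\sW_1(\mu,Q)\le h^{k+1}$. Testing against a tent function shows that every ball of radius $h$ has $\mu$-mass $\lesssim h^k$. Let $F$ be a face of codimension $i<k$ in a grid of mesh $h$. The $h/L$-neighborhood of $f^{-1}(F)$ in $\cX$ has measure $\lesssim h^k$. So $f^{-1}(F)$ is covered by $\lesssim h^k(L/h)^d$ balls of radius $h/L$, and
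\[
\cH^{d-i}_\infty(f^{-1}(F))\lesssim h^{k-i}L^i\le c_1.
\]
For small $c_1$, Lemma \ref{lem:face} therefore shows that every translate of $h\ZZ^k$ contains a point $y$ with $\cH_\infty^{d-k}(f^{-1}(y))\ge c_0$.

Choose $c_2>0$ so that a ball of radius $c_2$ has $(d-k)$-content below $c_0/2$, and let $E=\{\|g\circ f-\mathrm{id}\|\ge c_2\}$. For the points $y$ just found, $\cH^{d-k}(E\cap f^{-1}(y))\gtrsim1$. Integrating over the translates and using the coarea formula gives
\[
h^k\lesssim\int\cH^{d-k}(E\cap f^{-1}(y))\dd y\le L^kP(E).
\]
Thus either $\sW_1(\mu,Q)>h^{k+1}\gtrsim L^{-k^2}$, or $\Cyc(f,g)\gtrsim L^{-k^2}$. This proves the bound for $\sW_1$. A weakly continuous divergence from $Q$ has a positive minimum on the compact set $\{\mu:\sW_1(\mu,Q)\ge h^{k+1}\}$, which gives the last claim.\qed

\end{document}
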